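# Kantorovich's theorem on Lie groups under a directional Lipschitz condition: a criterion of optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton's method is studied for a $C^1$ mapping $f$ from a finite-dimensional Lie group to its Lie algebra, which carries an inner product. The differential at the initial point is assumed invertible and is used to normalize $f$. Only the second derivative of $f$ along translates of one-parameter subgroups is assumed bounded, by $L$. Let $\beta$ be the length of the first step and let $\kappa$ measure the failure of the inner product to be ad-invariant. We prove quadratic convergence when the bound holds on a ball of radius $R\beta$ and $L\beta(1+\kappa\beta)^{1/3}\le\varepsilon$. Here $R$ and $\varepsilon$ are absolute constants, which we do not compute. The criterion is optimal up to a constant factor; in particular, the exponent $1/3$ cannot be lowered. We also give a criterion with explicit constants that contains the theorem of Wang and Li (IMA J. Numer. Anal., 2011).

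**Keywords:** Newton's method, Lie group, directional Lipschitz condition, Engel group

## 1 Introduction

Nonlinear equations on Lie groups arise in eigenvalue computations [11, 12] and in implicit integrators for differential equations [13]. For a mapping $f$ from a Lie group $G$ to its Lie algebra $\mathcal G$, Owren and Welfert [13] proposed the iteration

$$x_{n+1}=x_n\exp v_n,\qquad v_n=-df_{x_n}^{-1}f(x_n),\tag{1.1}$$

and proved its local quadratic convergence.

In Banach spaces, Kantorovich's theorem [8] certifies convergence from a Lipschitz constant and the length of the first step. Riemannian versions are due to Ferreira and Svaiter [4] and to Alvarez, Bolte and Munier [1]. Their iterations follow Riemannian geodesics, so for a left invariant metric they agree with (1.1), in general, only if the metric is also ad-invariant.

For arbitrary Lie groups the basic result is that of Wang and Li [16, Theorem 3.1]. Write $A_x=df_{x_0}^{-1}df_x$ and $\beta=\|v_0\|$. They proved convergence when $L\beta\le\frac12$ and

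$$\|A_{x\exp u}-A_x\|\le L\|u\|\tag{1.2}$$

on a suitable ball. Related criteria use the $\gamma$-condition [9], $L$-average Lipschitz conditions [6] or restricted convergence regions [3]; see also [10].

These hypotheses also constrain the group. Let $c$ be the norm of the Lie bracket. By Proposition 2.1 below, even the center Lipschitz constant $L_0$ of $A$ at $x_0$ is at least $c/2$, whatever $f$ is. To our knowledge, every published criterion for (1.1) on general groups implies $L_0\beta\le1$, and is therefore confined to $c\beta\le2$.

We replace (1.2) by the weaker condition

$$\|(A_{x\exp u}-A_x)u\|\le L\|u\|^2\tag{1.3}$$

and determine the order of the first step that it permits. Let $\kappa\le c$ be the constant in (2.1). If (1.3) holds on the ball of radius $R\beta$ about $x_0$, then

$$L\beta\,(1+\kappa\beta)^{1/3}\le\varepsilon\tag{1.4}$$

implies quadratic convergence (Theorem 3.2). The constants $R$ and $\varepsilon$ are not computed, but they do not depend on the group, its dimension or the inner product. The statement becomes false for a larger absolute constant in (1.4) (Theorem 3.3).

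Thus the worst-case threshold for $\beta$ has order $L^{-3/4}(L+\kappa)^{-1/4}$. For $L=1$ and large $\kappa$ this is $\kappa^{-1/4}$, whereas the earlier criteria, with the same inner product, allow at most $2\kappa^{-1}$. Theorem 3.1 is a simpler companion result with explicit constants, which includes [16, Theorem 3.1].

The proof first shows that (1.3) forces iterated brackets to be small. This lets us transfer $f$ to a fixed free nilpotent group, in the spirit of Rothschild and Stein [15]. There we use dyadic smoothing as in Folland and Stein [5], together with a finiteness property of the kind proved by Antonelli and Le Donne [2]. Section 2 collects the tools, Section 3 contains the criteria and the examples, and Section 4 treats critical points.

## 2 Notions and preliminaries

Let $G$ be a finite-dimensional real Lie group with identity $e$, and fix an inner product on $\mathcal G$. Write $\operatorname{ad}_uv=[u,v]$ and

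$$c=\max_{\|u\|=\|v\|=1}\|[u,v]\|,\qquad \kappa=\max_{\|u\|=\|v\|=1}|\langle[u,v],v\rangle|.\tag{2.1}$$

The left invariant field determined by $u$ is $\tilde u$, and $df_xu=\tilde uf(x)$. The *velocity* of a curve is its tangent vector carried to $\mathcal G$ by left translation. The velocity of $\exp\xi(s)$ is $\Phi(\operatorname{ad}_\xi)\xi'$, where $\Phi(z)=(1-\mathrm e^{-z})/z$.

As in [16], $\varrho(x,y)$ is the infimum of $\sum\|u_i\|$ over all representations $y=x\exp u_1\cdots\exp u_k$, and $C_r(x)$ is the open $\varrho$-ball of radius $r$. Inscribing broken one-parameter segments in a curve shows that $\varrho$ is the left invariant Riemannian distance. In particular it is complete.

Throughout, $f:G\to\mathcal G$ is $C^1$, $df_{x_0}$ is invertible, $A_x=df_{x_0}^{-1}df_x$, $\beta=\|df_{x_0}^{-1}f(x_0)\|>0$, and $L>0$.

**Definition 2.1.** The mapping $f$ satisfies the *directional $L$-Lipschitz condition* on $C_r(x_0)$ if (1.3) holds whenever $\varrho(x_0,x)+\|u\|<r$. For $0\le\theta\le\frac12$, it satisfies the *$(L,\theta)$-condition* there if, for the same $x$ and $u$,

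$$\Big\|A_{x\exp u}-A_x-\theta\int_0^1A_{x\exp su}\operatorname{ad}_u\,ds\Big\|\le L\|u\|.\tag{2.2}$$

The $(L,0)$-condition is (1.2). The next lemma shows that the directional condition is the weakest member of this family.

**Lemma 2.1.** *On $C_r(x_0)$, the $(L,\theta)$-condition implies the directional $L$-Lipschitz condition, which implies the $(L,\frac12)$-condition. Under the $(L,\theta)$-condition, $A$ is locally Lipschitz, and along every piecewise $C^1$ curve $\gamma$ in $C_r(x_0)$ with velocity $u(s)$,*

$$\Big\|\frac d{ds}A_{\gamma(s)}-\theta A_{\gamma(s)}\operatorname{ad}_{u(s)}\Big\|\le L\|u(s)\|\quad\text{a.e.}\tag{2.3}$$

**Proof.** Applying the operator in (2.2) to $u$ gives (1.3).

Next assume (1.3), with $f$ smooth. The symmetric bilinear map $S(u,v)=\frac12df_{x_0}^{-1}(\tilde u\tilde v+\tilde v\tilde u)f(x)$ satisfies $\|S(u,u)\|\le L\|u\|^2$. Hence, for unit vectors,

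$$\|S(u,v)\|\le\tfrac L4\big(\|u+v\|^2+\|u-v\|^2\big)=L.$$

Integrating $\tilde u(Av)=S(u,v)+\frac12A[u,v]$ gives (2.2) with $\theta=\frac12$.

If $f$ is only $C^1$, apply this argument to the averages $\int\chi_j(g)\,df_{x_0}^{-1}f(gx)\,dg$, where $\chi_j\ge0$ is a smooth approximate identity. Left translations commute with $\tilde u$. So, near a given compact segment in the ball, these averages satisfy (1.3) for small $u$ and large $j$, and they converge in $C^1$.

The last assertions follow from (2.2) and $\gamma(s+t)=\gamma(s)\exp(tu(s)+o(t))$. ∎

In particular, on a segment $x\exp tu$ contained in the ball, $df_{x_0}^{-1}f$ has second derivative bounded a.e. by $L\|u\|^2$. If the ball contains this segment for $0\le t\le1$, then

$$\|df_{x_0}^{-1}(f(x\exp u)-f(x))-A_xu\|\le\tfrac L2\|u\|^2.\tag{2.4}$$

**Proposition 2.1.** *If $\|A_x-I\|\le L_0\varrho(x_0,x)$ near $x_0$, then $c\le2L_0$.*

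**Proof.** Take orthonormal $u,v$ and put $\xi(s)=t(u\cos s+v\sin s)$. The closed curve $\gamma=x_0\exp\xi$ has velocity $\omega=\xi'-\frac12t^2[u,v]+O(t^3)$, and $\int_0^{2\pi}A_\gamma\omega\,ds=0$. Therefore $\pi t^2\|[u,v]\|\le2\pi L_0t^2+O(t^3)$. Let $t\to0$. ∎

We shall estimate Lie series through *nested brackets* $\operatorname{ad}_{u_1}\cdots\operatorname{ad}_{u_{j-1}}u_j$. The $\ell^1$ norm of a Lie polynomial is the sum of the moduli of its coefficients as a noncommutative polynomial. By the Dynkin–Specht–Wever theorem [14, Ch. 1], a homogeneous Lie polynomial of degree $j$ is recovered by replacing each word by its nested bracket and dividing by $j$. By the Jacobi identity, any chosen letter of a nested bracket can then be moved to the innermost position, at the cost of at most $2^j$ terms.

Let $N$ be the free nilpotent Lie group of step $40$ with generators $X_1,X_2$. We identify $N$ with its Lie algebra through the exponential map, and regard elements of that algebra also as left invariant fields. These fields are skew-adjoint for Lebesgue measure. The dilation $\delta_\rho$ multiplies brackets of length $j$ by $\rho^j$, and degrees of polynomials and operators refer to these dilations. The space $\mathcal P_D$ of polynomials of degree at most $D$ is invariant under dilations, left translations and left invariant fields [5, Ch. 1].

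**Lemma 2.2.** *There is $D\ge1$ such that every $\eta\in C_c^\infty(N)$ orthogonal to $\mathcal P_D$ has the form $X_1^2\eta_1+X_2^2\eta_2$ with $\eta_1,\eta_2\in C_c^\infty(N)$.*

**Proof.** Let $U$ be the enveloping algebra and $J=UX_1^2+UX_2^2$. We first show that $U/J$ is finite-dimensional (cf. [2]), by the standard argument for integrable modules [7, Ch. 3].

Since $\operatorname{ad}X_i$ is locally nilpotent on $U$, the element $X_i$ acts locally nilpotently on $U/J$. Conjugation by $\mathrm e^{tX_i}$ preserves local nilpotency. So the span of the Lie algebra elements acting locally nilpotently is invariant under $\operatorname{ad}X_1$ and $\operatorname{ad}X_2$, and is the whole Lie algebra. The Poincaré–Birkhoff–Witt theorem, applied to a basis of such elements, gives $\dim U/J<\infty$. As $J$ is graded, it contains every homogeneous element of degree greater than some $d\ge1$.

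By homogeneity, a coordinate derivative $\partial^\alpha$ of order $d+1$ is a combination, with polynomial coefficients, of homogeneous elements of $U$ of degree greater than $d$. Taking adjoints gives $\partial^\alpha=X_1^2R_{\alpha1}+X_2^2R_{\alpha2}$ for some differential operators $R_{\alpha i}$.

Take $D=40d$. All moments of $\eta$ of order at most $d$ then vanish, so $\eta=\sum_{|\alpha|=d+1}\partial^\alpha\eta_\alpha$ with $\eta_\alpha\in C_c^\infty(N)$. The assertion follows. ∎

## 3 Convergence criteria

We begin with the explicit criterion. Given $\theta\in[0,\frac12]$, put

$$\bar L=\tfrac L2\big(1+\mathrm e^{2\theta\kappa\beta}\big),\qquad h(t)=\tfrac{\bar L}2t^2-t+\beta.$$

If $\bar L\beta\le\frac12$, the Newton iterates $t_n$ for $h$, with $t_0=0$, increase to the smaller zero $r_1\le\min\{2\beta,1/\bar L\}$.

**Theorem 3.1.** *Suppose that $\bar L\beta\le\frac12$ and that $f$ satisfies the $(L,\theta)$-condition on $C_{r_1}(x_0)$. Then (1.1) is well-defined and converges to a zero $x^*$ of $f$, with*

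$$\|v_n\|\le t_{n+1}-t_n,\qquad\varrho(x_n,x^*)\le r_1-t_n.$$

For $\theta=0$ this is [16, Theorem 3.1]. For $\theta=\frac12$ it requires only the directional condition and $L\beta(1+\mathrm e^{\kappa\beta})\le1$.

**Proof.** Put $\mu=(\mathrm e^{2\theta\kappa\beta}-1)/(2\beta)$, so that $\bar L=L(1+\mu\beta)$. Let $x$ be joined to $x_0$ by a unit speed curve of length at most $t<r_1$, with velocity $u(s)$. The solution of $P'=-\theta\operatorname{ad}_uP$, $P(0)=I$, satisfies $\|P(s)\|\le\mathrm e^{\theta\kappa s}\le1+\mu s$. By (2.3), at the endpoint $\|A_xP-I\|\le Lt(1+\mu t/2)<1$. Hence $A_x$ is invertible, and

$$L\|A_x^{-1}\|\le\frac{L(1+\mu t)}{1-Lt(1+\mu t/2)}\le\frac{\bar L}{1-\bar Lt}.$$

The last inequality reduces, on clearing denominators, to $L\mu h(t)\ge0$.

We have $\|v_0\|=t_1$. If $\|v_i\|\le t_{i+1}-t_i$ for $i<n$, the preceding bound and (2.4) give

$$\|v_n\|\le\frac{\bar L(t_n-t_{n-1})^2}{2(1-\bar Lt_n)}=t_{n+1}-t_n.$$

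So $x_n$ converges with the stated bound, and $f(x_n)\to0$ by (2.4). ∎

The main result replaces the exponential dependence on $\kappa\beta$ by the correct one.

**Theorem 3.2.** *There are absolute constants $R,\varepsilon>0$ with the following property. Suppose that $f$ satisfies the directional $L$-Lipschitz condition on $C_{R\beta}(x_0)$ and that*

$$L\beta(1+\kappa\beta)^{1/3}\le\varepsilon.$$

*Then (1.1) is well-defined and converges quadratically to a zero $x^*$ of $f$ with $\varrho(x_0,x^*)\le2\beta$. Moreover, $x^*$ is the only zero in $\{x_0\exp\xi:\|\xi\|\le3\beta\}$.*

For the proof, translate $x_0$ to $e$, replace $f$ by $df_{x_0}^{-1}f$, and divide the norm by $\beta$. The last operation multiplies $L$ and $\kappa$ by $\beta$. Until the theorem is proved we may therefore assume

$$x_0=e,\qquad df_e=I,\qquad\beta=1,\qquad L^3(1+\kappa)\le\varepsilon^3.$$

In particular $L\le\varepsilon$. Set

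$$K=\varepsilon^2/L^2\ge1,\qquad|w|_u=\|w\|+\|[u,w]\|,\qquad m_r(w)=\sup_{x\in C_r(e)}\|A_xw\|\ge\|w\|.$$

The constants implied by $\lesssim$ and $O(\cdot)$ are absolute and independent of $\varepsilon$. The number $R\ge10$ is fixed in Lemma 3.2, and $\varepsilon$ is then taken sufficiently small.

For $\|u\|\le1$ and $a=\operatorname{ad}_u$, differentiate $A_{x\exp su}\mathrm e^{(t-s)a/2}w$ in $s$ and use (2.3) with $\theta=\frac12$. As long as the segment lies in $C_R(e)$, this gives

$$\|A_{x\exp tu}w-A_x\mathrm e^{ta/2}w\|\le L|t|\max_{0\le s\le1}\|\mathrm e^{sta/2}w\|.\tag{3.1}$$

**Lemma 3.1.** *Let $u,u_1,u_2,u_3$ have norm at most $1$, and let $w\in\mathcal G$. For an absolute constant $c_1$ the following hold.*

(i) *$m_{R-2}(\operatorname{ad}_u^2w)\le120L|w|_u$ and $|\operatorname{ad}_uw|_u\le2|w|_u$.*

(ii) *If $B$ is a product of $j$ factors from $\{\operatorname{ad}_{u_1},\operatorname{ad}_{u_2},\operatorname{ad}_{u_3}\}$ and $3<r\le R-2$, then*
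$$m_{r-3}(Bw)\lesssim(c_1L)^{\lfloor j/4\rfloor}m_r(w).$$

(iii) *Every nested bracket $z$ of length $j\ge3$ in $u_1,u_2,u_3$ satisfies $m_4(z)\lesssim K(c_1L)^{\lfloor(j-3)/4\rfloor}$. Also $c\le L^{-3}$, and $\|A_x\|\le L^{-3}$ on $C_{R-2}(e)$.*

**Proof.** (i) Let $a=\operatorname{ad}_u$, $x\in C_{R-2}(e)$, $w\ne0$, $0<\tau\le1$ and $M=\max_{|t|\le\tau}\|\mathrm e^{ta}w\|$. On the rectangle $|s|\le s_0:=\tau/M$, $|t|\le\tau$, consider

$$g(s,t)=f(x\exp sw\,\exp tu)=f\big(x\exp tu\,\exp(s\,\mathrm e^{-ta}w)\big).$$

The two expressions give $\|g_{tt}\|\le L$ and $\|g_{ss}\|\le LM^2$. Replace $g_s(0,t)$ by the central difference quotient with step $s_0$; the error is at most $LM^2s_0/2$. We obtain

$$\|g_s(0,\tau)+g_s(0,-\tau)-2g_s(0,0)\|\le L\tau^2/s_0+2LM^2s_0=3L\tau M.$$

By (3.1), $g_s(0,t)=A_{x\exp tu}\mathrm e^{-ta}w$ is within $L|t|M$ of $A_x\mathrm e^{-ta/2}w$. Thus

$$\|A_x(2\cosh(\tau a/2)-2I)w\|\le5L\tau M.\tag{3.2}$$

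Put $\delta=\sup_{w\ne0}\|a^2w\|/|w|_u$ and $\tau=1/(1+\delta)$. For the norm $|\cdot|_u$, the operator $\tau a$ has norm at most $1$. Hence $M\le\mathrm e\,|w|_u$, and $2\cosh(\tau a/2)-2I=\frac14\tau^2a^2\Psi$, where $\Psi=I+\tau^2a^2/48+\cdots$ has an inverse of $|\cdot|_u$-norm less than $1.1$. Applying (3.2) to $\Psi^{-1}w$ yields

$$\|A_xa^2w\|\le60L(1+\delta)|w|_u.$$

At $x=e$ this says $\delta\le60L(1+\delta)$. So $\delta\le1$ when $L\le1/120$, and (i) follows.

(ii) By (3.1) and (i), for $x\in C_{R-2}(e)$,

$$\tfrac12A_x[u,w]=A_{x\exp u}w-A_xw+O(L|w|_u).$$

Let $1<r\le R-2$. Taking $x=e$ and absorbing the error gives $|w|_u\lesssim m_r(w)$. Taking arbitrary $x\in C_{r-1}(e)$ then gives

$$m_{r-1}([u,w])\lesssim m_r(w).\tag{3.3}$$

This proves (ii) for $j\le3$.

Put $Q(u,v)=\operatorname{ad}_u\operatorname{ad}_v+\operatorname{ad}_v\operatorname{ad}_u$. For $\|u\|,\|v\|\le1$, polarization of (i) gives

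$$m_{R-2}(Q(u,v)w)\lesssim L(|w|_u+|w|_v).\tag{3.4}$$

If $j\ge4$, two of the four leftmost factors of $B$ coincide. Bring them together using $\operatorname{ad}_u\operatorname{ad}_v=Q(u,v)-\operatorname{ad}_v\operatorname{ad}_u$, and note that $\operatorname{ad}_u^2=\frac12Q(u,u)$. Then $B$ is a combination, with coefficients $\pm1$ or $\pm\frac12$, of at most three products $B'QB''$. Here $B'$ has at most two factors and $B''$ has between $j-4$ and $j-2$.

Let $\mu_j$ be the maximum of $m_{r-3}(Bw)$ over products of length $j$. By (3.3) and (3.4), $\mu_j\le c_1L\max\{\mu_{j-4},\dots,\mu_{j-1}\}$. Induction gives (ii).

(iii) By (i), $\|a\|^2\le\|a+a^*\|\,\|a\|+\|a^2\|\le2\kappa c+1+c$. Maximizing over $u$ gives $c\le2\kappa+2$. Hence $1+c\le3\varepsilon^3L^{-3}$, so $c\le L^{-3}$ and $L(1+c)\le K$.

The Jacobi identity gives

$$3[u_1,[u_2,u_3]]=Q(u_1,u_2)u_3-Q(u_1,u_3)u_2.$$

Therefore $m_{R-2}([u_1,[u_2,u_3]])\lesssim K$ by (3.4), and (ii) bounds the longer brackets.

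Finally, integrate (2.3) along curves from $e$, first for $A[u_2,u_3]$ and then for $Au_3$. On $C_{R-2}(e)$ this gives $\|A_x\|\lesssim R^2(c+K)\lesssim R^2\varepsilon^3L^{-3}$, which is sufficient for small $\varepsilon$. ∎

Put $F=f\circ\exp$, so that $F'(\xi)=A_{\exp\xi}\Phi(\operatorname{ad}_\xi)$. Although $A_{\exp\xi}$ may be very far from the identity, $F'(\xi)$ is close to it.

**Lemma 3.2.** *For a suitable absolute $R$, all $\|\xi\|\le3$ and all $w\in\mathcal G$,*

$$\|F'(\xi)w-w\|\lesssim L\,m_4(w),\tag{3.5}$$

$$\|F'(\xi)-I\|\lesssim\sqrt\varepsilon.\tag{3.6}$$

**Proof.** Write $\xi=3u_1$. The entire function $\mathrm e^{z/2}\Phi(z)$ is even and equals $1$ at $0$. So (3.1) and Lemma 3.1(i) give $F'(\xi)w=w+O(L|w|_{u_1})$, and (3.5) follows from (3.3).

For (3.6), fix a unit vector $u_2$ and put

$$w_j=\operatorname{ad}_{u_1}^ju_2,\qquad W_j=\operatorname{ad}_{X_1}^jX_2\qquad(0\le j\le39).$$

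*Step 1: smoothing on $N$.* Choose $\varphi\in C_c^\infty(N)$ with $\int p\varphi=p(0)$ for all $p\in\mathcal P_D$. For $\rho=1,\frac12,\frac14,\dots$ define

$$T_\rho\psi(\nu)=\int_N\psi(\nu\cdot\delta_\rho g)\varphi(g)\,dg.$$

These operators fix every element of $\mathcal P_D$. Put $\nu_i=3X_1+\frac iDX_2$ for $0\le i\le D$. Choose $\alpha_i$ such that $p'(0)=\sum\alpha_ip(i/D)$ for all polynomials $p$ in one variable of degree at most $D$, and set

$$\Lambda\psi=\sum_{j=0}^{39}\frac{(-3)^j}{(j+1)!}\,T_1W_j\psi(\nu_0)-\sum_{i=0}^D\alpha_iT_1\psi(\nu_i).$$

The formula for the differential of the exponential map gives

$$\frac d{ds}\Big|_{s=0}\psi(3X_1+sX_2)=\sum_{j=0}^{39}\frac{(-3)^j}{(j+1)!}\,W_j\psi(\nu_0).\tag{3.7}$$

Hence $\Lambda$ is integration against a test function orthogonal to $\mathcal P_D$. Likewise $(T_\rho-T_{\rho/2})\psi(\nu)=\int\psi(\nu\cdot\delta_\rho g)\eta(g)\,dg$ for a fixed test function $\eta$, and $\eta$ and all $W_j\eta$ are orthogonal to $\mathcal P_D$.

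Apply Lemma 2.2 to these finitely many test functions. For $\nu\in\{0,\nu_0,\dots,\nu_D\}$, all the resulting integrals, and those defining $T_\rho$, are supported in one Carnot–Carathéodory ball $\Omega$ about $0$. Its radius $R_0$ is absolute. We fix $R=2R_0+10$.

Integration by parts and scaling now give the following estimates at these points $\nu$, with suprema taken over $\Omega$:

$$\|\Lambda\psi\|\lesssim\max_i\|X_i^2\psi\|_\infty,\qquad\|(T_\rho-T_{\rho/2})W_j\psi(\nu)\|\lesssim\rho^{1-j}\max_i\|X_i^2\psi\|_\infty.\tag{3.8}$$

Suppose that $\psi$ is continuous and $X_i^2\psi=X_ig_i+g_i'$ as distributions, with $g_i,g_i'$ bounded. One more integration by parts bounds $(T_\rho-T_{\rho/2})\psi(\nu)$ by a constant times $\max_i(\rho\|g_i\|_\infty+\rho^2\|g_i'\|_\infty)$. Summing over the smaller scales gives

$$\|\psi(\nu)-T_\rho\psi(\nu)\|\lesssim\rho\max_i(\|g_i\|_\infty+\|g_i'\|_\infty).\tag{3.9}$$

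These estimates hold for $\mathcal G$-valued functions with the same constants.

*Step 2: transfer of $f$ to $N$.* Let $\pi:N\to\mathcal G$ be the linear map sending each bracket of length at most $40$ in $X_1,X_2$ to the same bracket in $u_1,u_2$. Put

$$\Pi=\exp\circ\,\pi,\qquad\hat f=f\circ\Pi=F\circ\pi,\qquad\psi_w(\nu)=A_{\Pi(\nu)}w.$$

Let $W$ be $X_1$ or one of the $W_j$. The image under $\Pi$ of an integral curve of $W$ has velocity

$$\Phi(\operatorname{ad}_{\pi\nu})\,\pi\big(\Phi(\operatorname{ad}_\nu)^{-1}W\big)=\pi W+E_W(\nu).$$

Here $E_W$ is a Lie series in $u_1,u_2$ with no terms of degree at most $40$. Since $\Phi$ is entire, the $\ell^1$ norms of this series and of its first derivatives in $\nu$ are bounded on $\Omega$. By Lemma 3.1(iii), $E_W$ and its first derivatives are $O(KL^9)=O(L^7)$.

In particular, horizontal unit speed curves in $\Omega$ are mapped to curves of speed less than $2$. So $\Pi(\Omega)\subset C_{R-2}(e)$. Using (2.3) and $c\|A_x\|\le L^{-6}$, we obtain a.e. on $\Omega$

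$$X_i\psi_w=\tfrac12\psi_{[u_i,w]}+O(L\|w\|).\tag{3.10}$$

The same bounds, applied to $W\hat f-\psi_{\pi W}=A_\Pi E_W$, give

$$W\hat f=\psi_{\pi W}+O(L),\qquad X_iW\hat f=X_i\psi_{\pi W}+O(L).\tag{3.11}$$

Consequently

$$(X_iX_l+X_lX_i)\hat f=O(L)\qquad(i,l=1,2).\tag{3.12}$$

Write $\langle w\rangle=|w|_{u_1}+|w|_{u_2}$. We have $X_i^2\psi_w=X_ig_i+g_i'$ with

$$g_i=X_i\psi_w-\tfrac12\psi_{[u_i,w]},\qquad g_i'=\tfrac12X_i\psi_{[u_i,w]}.$$

Both functions are $O(L\langle w\rangle)$, by (3.10) and Lemma 3.1(i). Thus (3.9) yields

$$\|\psi_w(\nu)-T_\rho\psi_w(\nu)\|\lesssim L\rho\langle w\rangle.\tag{3.13}$$

*Step 3: a better bound for the higher brackets.* Lemma 3.1(iii) gives $\langle w_1\rangle\lesssim L^{-3}$ and $\langle w_j\rangle\lesssim K$ for $j\ge2$. We claim that

$$\langle w_j\rangle\lesssim LK\qquad(j\ge3).\tag{3.14}$$

For $j\ge4$ this follows from $w_j=\operatorname{ad}_{u_1}^2w_{j-2}$, Lemma 3.1(i) and (3.3).

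For $j=3$, expanding the commutators gives the identity

$$3W_3-4X_1W_2=-X_1^2(X_1X_2+X_2X_1)+(5X_1X_2-3X_2X_1)X_1^2.$$

Apply it to $\hat f$ and integrate against $\varphi$. By (3.12), the right side contributes $O(L)$. By (3.10) and (3.11), the left side contributes $T_1\psi_{w_3}(0)+O(LK)$. Since $\psi_{w_3}(0)=w_3$, estimate (3.13) gives $\|w_3\|\lesssim LK$.

We already know that $[u_1,w_3]=w_4=O(LK)$. Finally, $[u_2,[u_1,w_1]]=[u_1,[u_2,w_1]]$, so

$$[u_2,w_3]=Q(u_1,u_2)w_2-\operatorname{ad}_{u_1}^2[u_2,w_1].$$

This is $O(LK)$ by (3.4), which proves (3.14).

*Step 4: choice of scales.* By (3.8) and (3.11)–(3.13), for every dyadic $\rho\le1$,

$$\|W_j\hat f(\nu_0)-T_1W_j\hat f(\nu_0)\|\lesssim L+L\rho\langle w_j\rangle+L\sum_{\rho<2^{-l}\le1}2^{l(j-1)}.$$

We choose $\rho$ as follows, up to a factor $2$.

| $j$ | $\rho$ | resulting bound |
|---|---|---|
| $0$ | $\rho\to0$ | $O(L)$ |
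| $1$ | $L^3$ | $O(L\log(1/L))$ |
| $2$ | $K^{-1/2}$ | $O(L\sqrt K)=O(\varepsilon)$ |
| $\ge3$ | $1$ | $O(L+L^2K)=O(\varepsilon)$ |

All these bounds are $O(\sqrt\varepsilon)$. Also $\Lambda\hat f=O(L)$ and $T_1\hat f(\nu_i)=\hat f(\nu_i)+O(L)$, by (3.8), (3.9) and (3.12). Hence (3.7) gives

$$F'(\xi)u_2=\sum_i\alpha_iF\big(\xi+\tfrac iDu_2\big)+O(\sqrt\varepsilon).$$

By (2.4), $F(\zeta)=F(0)+\zeta+O(L)$ for $\|\zeta\|\le4$. The sum is therefore $u_2+O(L)$, and (3.6) follows. ∎

**Proof of Theorem 3.2.** By (3.6) we may assume $\|F'(\xi)-I\|\le\frac12$ for $\|\xi\|\le3$. Then $F$ is injective on this ball, and each $A_{\exp\xi}$ is invertible.

We split the residual into two parts, measured in different norms. Suppose that $x=\exp\xi$ with $\|\xi\|\le2$, and that for some $0<\sigma\le1$

$$F(\xi)=p+q,\qquad\|p\|\le L\sigma,\qquad m_4(q)\le\varepsilon\sigma.\tag{3.15}$$

We claim that the next iterate is $\exp\xi_+$, where $\|\xi_+-\xi\|\le\sigma/2$ and $F(\xi_+)$ has a splitting (3.15) with $\sigma/2$ in place of $\sigma$.

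The Newton step is $v=\Phi(\operatorname{ad}_\xi)(y-q)$, where

$$y=-F'(\xi)^{-1}\big(p+q-F'(\xi)q\big).$$

By (3.5), $\|y\|\lesssim L\sigma$. For $0\le s\le1$, let $\zeta(s)$ be the Baker–Campbell–Hausdorff series determined by

$$\exp\zeta(s)=\exp\xi\,\exp\big(\Phi(\operatorname{ad}_\xi)(sy-q)\big).\tag{3.16}$$

Apart from $\xi+sy-q$, each of its terms has degree at least one in $\xi$ and at least two in $sy-q$. Thus

$$\zeta(s)=\xi+sy-q+\Gamma_0+s\Gamma_1+\Gamma_2(s).$$

Here $\Gamma_0$ and $\Gamma_1$ have degrees $0$ and $1$ in $y$, and all their terms contain $q$. The terms of $\Gamma_2(s)$ have degree at least two in $y$ and total degree at least three.

The $\ell^1$ norms of the homogeneous parts grow at most geometrically in the degree, at an absolute rate. Use the letters $\xi/2$, $y/\|y\|$ and $q$, omitting the second if $y=0$. Apply Lemma 3.1(ii) to $\Gamma_0$ and $\Gamma_1$, with $q$ innermost, and Lemma 3.1(iii) to $\Gamma_2$. For small $\varepsilon$ the series converge, and

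$$\|\Gamma_0\|\lesssim\varepsilon\sigma,\qquad\|\Gamma_1\|\lesssim\|y\|m_4(q)\lesssim\varepsilon L\sigma,\tag{3.17}$$

$$m_4(\Gamma_2(s))+m_4(\Gamma_2'(s))\lesssim K\|y\|^2\lesssim\varepsilon^2\sigma.\tag{3.18}$$

If $(\xi,y,q)$ is multiplied by $\tau$, the same bounds give a power series in $\tau$ with radius of convergence greater than $1$. So (3.16), which holds for small $\tau$, holds at $\tau=1$ by analyticity.

We also have $\|\zeta(s)-\xi\|\lesssim\varepsilon\sigma$. For small $\varepsilon$ this is at most $\sigma/2$, so $\|\zeta(s)\|\le3$. Put $\xi_+=\zeta(1)$.

By Lemma 3.1(i) and (3.3), $\|\Phi(\operatorname{ad}_\xi)q\|\lesssim\varepsilon\sigma$. Therefore (2.4) and the definition of $y$ give

$$F(\zeta(0))=F(\xi)-F'(\xi)q+O(L\varepsilon^2\sigma)=-F'(\xi)y+O(L\varepsilon^2\sigma).$$

Integrating along $\zeta$, we get $F(\xi_+)=p_++q_+$ with $q_+=\Gamma_2(1)$ and

$$p_+=\int_0^1\Big[\big(F'(\zeta)-F'(\xi)\big)y+F'(\zeta)\Gamma_1+\big(F'(\zeta)-I\big)\Gamma_2'\Big]ds+O(L\varepsilon^2\sigma).$$

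Estimate the first term by (3.6), the second by (3.17), and the third by (3.5) and (3.18). The result is

$$\|p_+\|\lesssim\sqrt\varepsilon\,L\sigma,\qquad m_4(q_+)\lesssim\varepsilon^2\sigma.$$

This proves the claim for small $\varepsilon$.

The first iterate is $\exp\xi_1$ with $\|\xi_1\|=1$ and $\|F(\xi_1)\|\le L/2$. So (3.15) holds with $\sigma=1$ and $q=0$. By induction, $x_n=\exp\xi_n$ with $\|\xi_{n+1}-\xi_n\|\le2^{-n}$, $\|\xi_n\|<2$ and $F(\xi_n)\to0$. The limit $x^*$ is a zero with $\varrho(e,x^*)\le2$, and the injectivity of $F$ gives uniqueness.

Since $A_{x^*}$ is invertible, $v_n\to0$, and (2.4) gives $\|v_{n+1}\|\le L\|A_{x^*}^{-1}\|\,\|v_n\|^2$ for large $n$. Unless the iteration terminates, it follows that $\varrho(x_n,x^*)/\|v_n\|\to1$. Hence the convergence is quadratic. ∎

We now drop the normalization. One family of examples shows both the gain over the earlier criteria and the optimality of Theorem 3.2.

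**Example 3.1.** For $k\ge1$, let $G$ be the Engel group $\mathbb R\times\mathbb R^3$ with product

$$(y_1,\mathbf y)(y_1',\mathbf y')=(y_1+y_1',\ \mathbf y+\mathrm e^{y_1J}\mathbf y'),\qquad J(y_2,y_3,y_4)=(0,ky_2,y_3).$$

Declare the following left invariant fields orthonormal:

$$\tilde b_1=\partial_1,\quad\tilde b_2=\partial_2+ky_1\partial_3+\tfrac k2y_1^2\partial_4,\quad\tilde b_3=\partial_3+y_1\partial_4,\quad\tilde b_4=\partial_4.$$

The nonzero brackets are $[b_1,b_2]=kb_3$ and $[b_1,b_3]=b_4$, so $\kappa\le c=k$. In this basis put

$$f_0(y)=\big(y_1-\beta,\ y_2,\ y_3-\tfrac k2y_1y_2,\ y_4-\tfrac13y_1y_3\big).$$

Direct differentiation gives $d(f_0)_e=I$ and $\tilde u^2f_0=\frac13u_1u_3b_4$ for $u=\sum u_ib_i$.

Let $x_0=e$ and $f=f_0+\psi$, where $\psi$ is any $C^2$ mapping with $\psi(e)=0$, $d\psi_e=0$ and $\|\tilde u^2\psi\|\le\frac56\|u\|^2$. The directional condition holds on all of $G$ with $L=1$. Theorem 3.2 gives convergence whenever

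$$\beta\le\tfrac\varepsilon2(1+k)^{-1/4}.$$

By Proposition 2.1, [16, Theorem 3.1] requires $\beta\le1/k$, and any criterion implying $L_0\beta\le1$ requires $\beta\le2/k$. The admissible range is thus enlarged by a factor of order $k^{3/4}$.

**Theorem 3.3.** *There is an absolute constant $M_0$ with the following property. For all $L>0$ and $\kappa_0\ge0$, there exist a Lie group with an inner product satisfying $\kappa\le\kappa_0$, a smooth $f$ satisfying (1.3) on the whole group, and an initial point with*

$$L\beta(1+\kappa_0\beta)^{1/3}\le M_0,$$

*for which the Newton equation at $x_1$ has no solution. Moreover, Theorem 3.2 is false, for every choice of $R$ and $\varepsilon$, if $1/3$ is replaced by a smaller exponent.*

**Proof.** In Example 3.1 take $\beta=k^{-1/4}$ and $\rho=k^{-1/2}$, and put $x_1=(\beta,0,0,0)$. Fix $\chi\in C_c^\infty(\mathbb R^4)$, supported in the open unit ball, with $\chi(0)=1$ and $\nabla\chi(0)=(0,0,0,-6)$. Define $f=f_0+\psi$, where now

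$$\psi(x_1\cdot y)=\rho^2\chi(y_1/\rho,\ y_2/\rho,\ y_3,\ y_4/\rho)\,b_2.$$

In these scaled variables, $\rho\tilde u$ is the left invariant field for $k=1$ with coefficients $(u_1,u_2,\rho u_3,u_4)$. As $\rho\le1$, the mapping $f$ satisfies (1.3) on $G$ with a constant $L_1\ge1$ independent of $k$.

Since $\rho\le\beta$, the mapping $\psi$ vanishes near $e$. So the first Newton iterate from $e$ is $x_1$. There $f(x_1)=\rho^2b_2$ and

$$df_{x_1}=\begin{pmatrix}1&0&0&0\\0&1&0&-6\rho\\0&k\beta/2&1&0\\0&k\beta^2/6&2\beta/3&1\end{pmatrix}.$$

Because $\rho k\beta^2=1$, the row vector $(0,1,-4\rho\beta,6\rho)$ annihilates this matrix. It does not annihilate $f(x_1)$, so the Newton equation has no solution.

For $0\le\alpha\le\frac13$ we have

$$L_1\beta(1+k\beta)^\alpha\le2L_1k^{(3\alpha-1)/4}.$$

When $\alpha<\frac13$ this tends to $0$ as $k\to\infty$, which proves the last assertion.

For the first assertion, rescale the norm so that $L=L_1$. If $\kappa_0\ge1$, take $k=\kappa_0$. If $\kappa_0<1$, take $G=\mathbb R$, $x_0=0$ and $f(t)=\frac L2t^2-t+\frac1L$. Then $\beta=1/L$ and $f'(x_1)=0\ne f(x_1)$. In both cases $M_0=2L_1$ suffices. ∎

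**Remark 3.1.** Condition (1.2) implies (1.3) and forces $\kappa\le2L$. So Theorem 3.2 also covers the setting of [16, Theorem 3.1], up to absolute factors in the criterion and the radius. Theorem 3.1 retains the exact constants; for $\kappa=0$ it is essentially the Riemannian theorem [1, 4] combined with polarization.

All our comparisons are for a fixed inner product. By Lemma 3.1, the new range $\kappa\beta\gg1$ occurs only when, at the scale $\beta$, iterated brackets are much smaller than the largest single brackets, as in Example 3.1.

## 4 Applications to optimization problems

Let $\phi:G\to\mathbb R$ be $C^3$, and define $f:G\to\mathcal G$ by $\langle f(x),w\rangle=\tilde w\phi(x)$. The zeros of $f$ are the critical points of $\phi$. Assume that $df_{x_0}$ is invertible and $\beta>0$, and consider the condition

$$|\tilde u\tilde u\tilde w\phi(x)|\le L\|u\|^2\,\|df_{x_0}^*w\|\qquad(u,w\in\mathcal G).\tag{4.1}$$

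**Theorem 4.1.** *Iteration (1.1) for this $f$ is well-defined and converges to a critical point of $\phi$ in each of the following cases:*

(i) *(4.1) holds on $C_{2\beta}(x_0)$ and $L\beta(1+\mathrm e^{\kappa\beta})\le1$;*

(ii) *(4.1) holds on $C_{R\beta}(x_0)$ and $L\beta(1+\kappa\beta)^{1/3}\le\varepsilon$.*

*In case (ii) the convergence is quadratic.*

**Proof.** Since $\langle\tilde u^2f,w\rangle=\tilde u\tilde u\tilde w\phi$, condition (4.1) says that $\|df_{x_0}^{-1}\tilde u^2f\|\le L\|u\|^2$. Integration gives (1.3). Apply Theorem 3.1 with $\theta=\frac12$ in case (i), and Theorem 3.2 in case (ii). ∎

**Remark 4.1.** Algorithm 4.1 of [16] uses $df_x^*$ in place of $df_x$. Since $\langle(df_x-df_x^*)u,w\rangle=\langle f(x),[u,w]\rangle$, the two iterations generally differ on a nonabelian group; their identification in [16, Proposition 4.1] treats left invariant fields as commuting. Theorem 4.1 concerns (1.1) only.
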